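\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{\bf Data-dependent Posterior Propriety with an Unknown Covariance Matrix: A Generic Criterion and a Universality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With one random effect per group, posterior propriety of a two-level Binomial model is governed by the number of groups that contain both successes and failures. We determine what replaces this count when each group has $q$ random effects with an unknown covariance matrix. For almost every design, every possible outcome and all the standard rotation-invariant hyper-priors, the posterior is proper if and only if the fixed effects do not separate the data and $q$ data-dependent integers exceed $q$ explicit thresholds. On the remaining designs the problem is universal. For every integer polynomial $f$ and rational $c>0$ we construct a data set whose flat-prior posterior is proper if and only if $|f|^{-c}$ is integrable over a cube. Detecting an improper posterior is therefore at least as hard as deciding whether a system of polynomial equations has a real solution. It is NP-hard even without covariates.
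\end{abstract}

\section{INTRODUCTION}

Grouped Binomial data often call for several correlated random effects per group, such as an intercept and slopes for each hospital, or a sensitivity and a specificity for each study in a meta-analysis (Chu and Cole, 2006). The usual model has two levels. For observation $i$ in group $j=1,\ldots,k$,
\begin{align}
y_{ji}\mid\theta_j,\gamma&\stackrel{\rm indep.}{\sim}{\rm Bin}\big(n_{ji},\ {\rm logit}^{-1}(z_{ji}^\top\vt_j)\big),\qquad \vt_j=(\theta_j,\gamma)\in\R^{q+p},\label{level1}\\
\theta_j\mid B,\Sigma&\stackrel{\rm indep.}{\sim}N_q(B^\top x_j,\ \Sigma).\label{level2}
\end{align}
Here $\theta_j$ holds the $q$ random effects of group $j$, $\gamma$ holds $p\ge0$ slopes common to all groups, $x_j$ holds $m\ge0$ group-level covariates, and $B$ is an $m\times q$ matrix. The matrix $X=(x_1,\ldots,x_k)^\top$ is any fixed matrix of rank $m$. We call the list of all $z_{ji}$ the \emph{design}.

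A common default is the flat hyper-prior $dB\,d\gamma\,d\Sigma$, a matrix version of Stein's harmonic prior (Everson and Morris, 2000). Whether it gives a proper posterior depends on the data, and a Gibbs sampler may give no warning when it does not (Hobert and Casella, 1996). For the Beta-Binomial-Logit model, which has one random effect per group, Tak and Morris (2015) describe this dependence through the \emph{interior} groups, those with both successes and failures. Once the covariates of the interior groups have full rank, only their number matters.

A small example shows that this changes when $q\ge2$. Seven people each toss a bent penny twice and a bent nickel twice. The two log-odds of a person are bivariate Normal, with flat hyper-priors on the mean and the covariance matrix. Five people obtain $(1,1)$ Heads and the sixth obtains $(0,2)$. The diagram marks the outcomes $(y_1,y_2)$ of the seventh that give a proper (O) or an improper (X) posterior; see Section~\ref{coins}.
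\begin{center}
\begin{tabular}{c|ccc}
$y_1\backslash y_2$&0&1&2\\\hline
0&O&O&X\\
1&O&O&O\\
2&X&O&O
\end{tabular}
\end{center}
The four corners have the same interior observations, yet they differ. What distinguishes them is whether a single line through the origin can fit the extreme outcomes of different groups.

We prove two main results, summarized in Table~\ref{summary}. The first, Theorem~\ref{generic}, replaces the number of interior groups by $q$ integers, one for each rank along which $\Sigma$ can diverge. For almost every design these integers decide posterior propriety, with no assumption on group sizes or outcomes. In particular, no group needs to identify its own random effects. The second, Theorem~\ref{universal}, shows that no comparably simple answer covers all designs: posterior propriety under the flat hyper-prior encodes the integrability of an arbitrary polynomial singularity.

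Section~\ref{model} specifies the hyper-priors. Section~\ref{propriety} states the results and relates them to earlier work, and Section~\ref{examples} applies them. The proofs are in the appendices.

\section{INFERENTIAL MODEL}\label{model}

We write $a\lesssim b$ when $a\le Cb$ for a constant $C$ that may depend on the model, the data and the hyper-prior but not on the parameters. We write $a\asymp b$ when both $a\lesssim b$ and $b\lesssim a$.

The joint hyper-prior is $dB\,d\gamma\,\pi(d\Sigma)$, where $\pi$ is a measure on positive definite matrices that is invariant under $\Sigma\mapsto O\Sigma O^\top$ for orthogonal $O$. Let $\lambda_1\ge\cdots\ge\lambda_q$ be the eigenvalues of $\Sigma$. For an integer vector $s$ with $s_1\ge\cdots\ge s_q\ge s_{q+1}=0$, put
\[
\sigma_l=e^{s_l},\qquad \eps_l=\sigma_{l+1}/\sigma_l,\qquad
\mathcal B(s)=\{\Sigma:\ \sigma_l^2\le1+\lambda_l<e^2\sigma_l^2\ \text{ for }1\le l\le q\}.
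\]
We assume that $\pi$ has \emph{exponents} $a_1,\ldots,a_q\in\R$, meaning that
\begin{equation}\label{exponents}
\pi(\mathcal B(s))\asymp\prod_{d=1}^q\eps_d^{-a_d}.
\end{equation}
Thus the prior mass grows like $t^{a_d}$ when $d$ standard deviations are of order $t$ and the others are bounded. Every real vector of exponents is possible.

This class contains the densities of Berger et al.\ (2005),
\[
|\Sigma|^{-\alpha_1}|I+\Sigma|^{\alpha_1-\alpha_2}\prod_{l<l'}(\lambda_l-\lambda_{l'})^{\omega-1},\qquad \alpha_1<1,\quad 0\le\omega\le1.
\]
The Jacobian of the spectral decomposition is $\prod_{l<l'}(\lambda_l-\lambda_{l'})$, so $\pi(\mathcal B(s))\asymp\prod_l\sigma_l^{2(1-\alpha_2)+2\omega(q-l)}$ and $a_d=2d(1-\alpha_2)+\omega d(2q-d-1)$. The flat hyper-prior $d\Sigma$ has
\begin{equation}\label{flat}
a_d=d(2q+1-d).
\end{equation}
The hierarchical Jeffreys prior has $a_d=d(q-d)$, and the two hierarchical reference priors have $a_d=0$ and $a_d=d/q$. Proper hyper-priors are allowed as well. The inverse Wishart with identity scale and $\nu$ degrees of freedom has $a_d=d(q-d-\nu)$.

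Let $L(\Sigma)$ be the likelihood with the random effects, $B$ and $\gamma$ integrated out. The full posterior is proper exactly when $\int L(\Sigma)\pi(d\Sigma)<\infty$.

\section{POSTERIOR PROPRIETY}\label{propriety}

\begin{defn}
An observation is interior if $0<y_{ji}<n_{ji}$ and extreme otherwise, and $r_j$ is the number of interior observations in group $j$. With $\eta=z_{ji}^\top\vt_j$, the violation of an observation is $|\eta|$ if it is interior, $\max(\eta,0)$ if $y_{ji}=0$, and $\max(-\eta,0)$ if $y_{ji}=n_{ji}$. Let $V_j(\vt_j)$ be the sum of the violations in group $j$, and let $V=\sum_jV_j$. The cone of group $j$ is $C_j=\{V_j=0\}$. The group is interior if $C_j=\{0\}$. The number of interior groups is $k_y$, and $X_y$ consists of their rows of $X$.
\end{defn}

The nonzero vectors of $C_j$ are the directions in which the likelihood of group $j$ does not decay (Albert and Anderson, 1984). Each $V_j$ is Lipschitz, subadditive and positively homogeneous.

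The proofs use two facts about the likelihood in \eqref{level1}. It is at most $Ce^{-cV}$ for some $c,C>0$, and it is bounded away from zero wherever $V$ is bounded. The criteria below therefore also hold for the probit link, for Poisson counts with the log link (positive counts are interior), and for Normal responses with known variances (all observations are interior).

\begin{defn}
For $0\le d\le q$, let $\mathcal M_d$ be the manifold of all $(U,B,\gamma,\theta_1,\ldots,\theta_k)$ such that $U$ is a $d$-dimensional subspace of $\R^q$ and $\theta_j-B^\top x_j\in U$ for every $j$. The $d$th interior number $\kappa_d$ is the codimension in $\mathcal M_d$ of the semialgebraic set $\mathcal S_d=\{V=0\}$.
\end{defn}

If $q=1$ and $p=0$, then $\kappa_1=k_y$. The equality $\kappa_0=mq+p$ says that no nonzero $(B,\gamma)$ separates the data. Our criterion is
\begin{equation}\label{criterion}
\kappa_0=mq+p\qquad\text{and}\qquad\kappa_d>mq+p+a_d\quad\text{for }d=1,\ldots,q.
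\end{equation}

\subsection{Conditions for posterior propriety}

\begin{table}[h]
\centering
\caption{Posterior propriety according to the design. The last two rows use the flat hyper-prior.}\label{summary}
\small
\begin{tabular}{|l|l|l|}\hline
Design&Posterior propriety&Theorem\\\hline
Every design&Requires \eqref{criterion}&\ref{necessary}\\
Almost every design&Holds iff \eqref{criterion}, iff the count \eqref{count}&\ref{generic}\\
$q=2$, $p=0$, $\rank(X_y)=m$&Holds iff \eqref{criterion}, in explicit form&\ref{two}\\
Arbitrary designs, unbounded $q$&Encodes $\int|f|^{-c}<\infty$ for every $f$ and $c$&\ref{universal}\\
No covariates, unbounded $q$&Encodes the sign rank of a matrix&\ref{signrank}\\\hline
\end{tabular}
\end{table}

We first replace the likelihood by $e^{-V}$ and the integral over $\Sigma$ by a series. Let $M(\Sigma)=\int E(e^{-V}\mid B,\gamma,\Sigma)\,dB\,d\gamma$ and $\Sigma_{s,O}=O\,{\rm diag}(\sigma_1^2,\ldots,\sigma_q^2)\,O^\top$. We write $U_d$ for the span of the first $d$ columns of $O$, and $E_O$ for the average over uniformly distributed $O$.

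\begin{lem}\label{series}
The posterior is proper if and only if $\sum_sW(s)<\infty$, where
\[
W(s)=\prod_{d=1}^q\eps_d^{-a_d}\cdot E_OM(\Sigma_{s,O}).
\]
Replacing $V$ by $cV$, for a constant $c>0$, changes $M$ by a bounded factor.
\end{lem}
\begin{proof}See Appendix~\ref{pf-series}.\end{proof}

\begin{thm}\label{necessary}
For every design and every outcome, posterior propriety implies \eqref{criterion}.
\end{thm}
\begin{proof}See Appendix~\ref{pf-necessary}.\end{proof}

The converse is harder because the $q$ eigenvalues and the $k$ vectors $\vt_j$ can all diverge at different rates. At each scale we record how many eigenvalues, and which groups, exceed that scale.

\begin{defn}
A strict separator of group $j$ is a nonzero $\vt_j\in C_j$ with $z_{ji}^\top\vt_j\ne0$ for every extreme observation. A set $J\subseteq\{1,\ldots,k\}$ is $d$-separable if, at some point of $\mathcal M_d$, $\vt_j$ is a strict separator for each $j\in J$ and $\vt_j=0$ for each $j\notin J$. With $\rho(J)=\rank\{x_j:j\notin J\}$, put
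\[
K(d,J)=\sum_{j\in J}r_j+d\,(k-|J|)+(q-d)\rho(J)+p\,I_{\{|J|<k\}}.
\]
\end{defn}

Let $\mu_s$ be the measure under which $O$ is uniform, $(B,\gamma)$ has Lebesgue measure, and $\theta_j=B^\top x_j+O\,{\rm diag}(\sigma_l)\,\xi_j$ with independent standard Normal $\xi_j$. Then $E_OM(\Sigma_{s,O})=\int e^{-V}d\mu_s$. For a vector $u$ of $k$ non-negative integers and an integer $v\ge1$, define
\begin{gather*}
\mathcal E(u)=\{e^{u_j}\le1+|\vt_j|<e^{u_j+1}\text{ for all }j\},\qquad T=1+\max(s_1,u_1,\ldots,u_k),\\
d_v=\#\{l:s_l\ge v\},\qquad J_v=\{j:u_j\ge v\}.
\end{gather*}
The next lemma gives a bound that factors over the scales $v$. The one after it determines which factors can occur.

\begin{lem}\label{volume}
For almost every design, uniformly in $s$ and $u$,
\[
\int_{\mathcal E(u)}e^{-V}d\mu_s\lesssim T^{q+k+2}\exp\sum_{v=1}^{T-1}\{mq+p-K(d_v,J_v)\}.
\]
\end{lem}
\begin{proof}See Appendix~\ref{pf-volume}.\end{proof}

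\begin{lem}\label{gap}
For almost every design there is a constant $A$ with the following property. Let $t>0$ and let $U$ have dimension $d$. Suppose that some $(B,\gamma,\theta_1,\ldots,\theta_k)$ satisfies $V\le t$, $\dist(\theta_j-B^\top x_j,U)\le t$ for all $j$, $|\vt_j|\le t$ for $j\notin J$, and $|\vt_j|\ge At$ for $j\in J$. Then $J$ is $d$-separable.
\end{lem}
\begin{proof}See Appendix~\ref{pf-gap}.\end{proof}

\begin{thm}\label{generic}
Fix $q$, $p$, $X$ and the group sizes. Outside a set of designs of Lebesgue measure zero, the following are equivalent for every outcome and every hyper-prior satisfying \eqref{exponents}.
\begin{enumerate}
\item[(i)] The posterior is proper.
\item[(ii)] Condition \eqref{criterion} holds.
\item[(iii)] No nonempty set is $0$-separable, and
\begin{equation}\label{count}
K(d,J)>mq+p+a_d\quad\text{for }d=1,\ldots,q\text{ and every $d$-separable }J.
\end{equation}
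\end{enumerate}
The same is true for almost every design with a random intercept, that is, with the first coordinate of each $z_{ji}$ equal to one.
\end{thm}
\begin{proof}See Appendix~\ref{pf-generic}.\end{proof}

The theorem applies with probability one when the within-group covariates have a joint density, whatever the group-level covariates are. Under the rank condition of Tak and Morris (2015) it takes a simple form.

\begin{corollary}\label{counting}
For a design covered by Theorem~\ref{generic}, suppose that $p=0$ and $\rank(X_y)=m$. The posterior is proper if and only if
\[
\sum_{j\in J}r_j+d\,(k-|J|-m)>a_d
\]
whenever a subspace of dimension $d\ge1$ contains a strict separator of every group in $J$. If all observations are interior, as with Normal responses, this reads
\begin{equation}\label{mincount}
\sum_{j=1}^k\min(r_j,d)>dm+a_d\qquad\text{for }d=1,\ldots,q.
\end{equation}
\end{corollary}
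\begin{proof}
A separable $J$ contains no interior group. Hence $\rho(J)=m$, every $B^\top x_j$ lies in $U$, and we may take $B=0$. If all observations are interior, the set $\{j:r_j<d\}$ is $d$-separable, and it minimizes the left side over all $J$.
\end{proof}

The criterion also matters for proper hyper-priors, because it gives the exact posterior moments of $\Sigma$.

\begin{corollary}
For a design covered by Theorem~\ref{generic}, a proper posterior has $E(\lambda_1^c\mid y)<\infty$, where $c>0$, if and only if $2c<\min_{d\ge1}(\kappa_d-mq-p-a_d)$.
\end{corollary}
\begin{proof}
Multiplying $\pi$ by $(1+\lambda_1)^c$ adds $2c$ to every exponent.
\end{proof}

We turn to arbitrary designs, which include balanced designs and discrete covariates. For $p=0$, let $M_j(\Sigma)=Ee^{-V_j(\theta)}$ with $\theta\sim N_q(0,\Sigma)$, and let $\delta_j(U)=\min\{\dist(\theta,C_j):\theta\in U,\ |\theta|=1\}$.

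\begin{lem}\label{factor}
Let $p=0$, and let $J_0$ be a set of $m$ interior groups with linearly independent $x_j$. Uniformly over $\Sigma=\Sigma_{s,O}$:
\begin{enumerate}
\item[(a)] $M(\Sigma)\asymp\prod_{j\notin J_0}M_j(\Sigma)$.
\item[(b)] If a fixed matrix $Z$ has independent rows and $C_j\subseteq\ker Z$, then $M_j(\Sigma)\lesssim|Z\Sigma Z^\top|^{-1/2}$, with $\asymp$ when $C_j=\ker Z$. In particular, an interior group has $M_j(\Sigma)\asymp\prod_l\eps_l^{\,l}$.
\item[(c)] $M_j(\Sigma)\lesssim\min\{1,\eps_l/\delta_j(U_l)\}$ for $l=1,\ldots,q$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{pf-factor}.\end{proof}

\begin{thm}\label{two}
Let $q=2$, $p=0$ and $\rank(X_y)=m$. Let $k_1$ be the number of groups with $\dim C_j=1$. For a line $U$ through the origin, let $h(U)=\#\{j:U\cap C_j=\{0\}\}$. For every design, the posterior is proper if and only if \eqref{criterion} holds, and this is equivalent to the three conditions
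\begin{enumerate}
\item[(i)] $2k_y+k_1>2m+a_2$;
\item[(ii)] $h(U)>m+a_1$ for all but finitely many $U$;
\item[(iii)] $h(U)>m+a_1-1$ for all $U$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{pf-two}.\end{proof}

In higher dimensions the exceptional designs behave very differently.

\begin{thm}\label{universal}
Let $f$ be a polynomial in $\nu$ variables with integer coefficients, and let $c>0$ be rational. There is a data set with $p=0$, $m=1$, $x_j=1$, a rational design and all $n_{ji}\le2$, whose posterior under $dB\,d\Sigma$ is proper if and only if
\begin{equation}\label{lct}
\int_{[-1/2,\,1/2]^\nu}|f(x)|^{-c}\,dx<\infty.
\end{equation}
It can be constructed in time polynomial in the length of $f$ written as a sum of monomials, the degree of $f$, and the numerator and denominator of $c$.
\end{thm}
\begin{proof}See Appendix~\ref{pf-universal}.\end{proof}

The supremum of the $c$ that satisfy \eqref{lct} is the real log canonical threshold of $f$ on the cube. It is not determined by the zero set of $f$, and the general method for computing it is resolution of singularities (Watanabe, 2009). Any criterion valid for all designs must therefore determine all such thresholds.

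\begin{corollary}
Deciding whether the posterior of \eqref{level1}--\eqref{level2} under the flat hyper-prior is improper is hard for the existential theory of the reals.
\end{corollary}
\begin{proof}
Deciding whether a system of equations of the forms $x=1$, $x+x'=x''$ and $xx'=1$ has a solution in $[1/2,2]^\nu$ is complete for that theory (Abrahamsen et al., 2022). Map this box affinely to the cube, let $f$ be the sum of the squared residuals with denominators cleared, and take $c=\nu$. Since $f$ is Lipschitz on the cube, \eqref{lct} fails exactly when $f$ has a zero there.
\end{proof}

Hardness does not require unusual covariates. In the model \emph{without covariates}, $p=0$, $m=1$, $x_j=1$, and each group has at most one Binomial count for each coordinate of $\theta_j$. The sign rank of a matrix of signs is the smallest rank of a real matrix whose entries have those strict signs.

\begin{thm}\label{signrank}
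Let $d\ge2$, and let $S$ be a matrix of signs $\pm$ with $q\ge d^2+3$ columns. In the model without covariates, take
\begin{itemize}
\item $2q+2-2d$ groups with $q$ interior counts;
\item $d^2$ groups, of which the $i$th has one count, interior and in coordinate $i$;
\item for each row of $S$, one group of $q$ Bernoulli outcomes with successes at the $+$ entries.
\end{itemize}
The posterior under $dB\,d\Sigma$ is proper if and only if the sign rank of $S$ exceeds $d$.
\end{thm}
\begin{proof}See Appendix~\ref{pf-signrank}.\end{proof}

Deciding whether a sign rank is at most three is NP-hard (Bhangale and Kopparty, 2015, Theorem~1.2; see also Basri et al., 2009), and repeating columns does not change the sign rank. So detecting impropriety is NP-hard without covariates.

\subsection{Posterior propriety in previous studies}

Natarajan and McCulloch (1995) relate propriety to a polyhedral cone of separating random effects, for Bernoulli data with one variance component and known fixed effects. The sets $\mathcal S_d$ develop that idea. They need not be convex when $0<d<q$, because the subspace $U$ varies.

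For a general covariance matrix, Natarajan and Kass (2000) give conditions that involve the finiteness of further multi-dimensional integrals. Chen et al.\ (2002) and Rao and Roy (2023) give sufficient conditions and, separately, necessary ones. Michalak and Morris (2016) give sufficient conditions in terms of dimensions, ranks and exponential bounds on the first-level likelihood. Theorem~\ref{generic} closes the gap between the two kinds of condition for almost every design in \eqref{level1}--\eqref{level2}. Theorem~\ref{signrank} shows that, unless ${\rm P}={\rm NP}$, no polynomial-time test closes it for all designs. This rules out any test made of polynomially many rank computations and linear programs.

Berger et al.\ (2005) study the exchangeable Normal model in which every $\theta_j$ is fully observed. With $m=1$ and all $r_j=q$, condition \eqref{mincount} requires $k\ge2q+2$ for the flat hyper-prior, $k\ge q+1$ for the hierarchical Jeffreys prior, and $k\ge2$ for the reference priors when $q\ge2$. These values agree with their findings.

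Splitting an integral by the order of its scales and counting powers goes back to Weinberg (1960). Karaku\c{s} and Ey\"upo\u{g}lu (2026) use power counting on coordinate sections of the separation cone to find posterior moments in binary regression without random effects. Lemma~\ref{gap} borrows the idea of distance to ill-posedness from Renegar (1994). The encoding of arithmetic by incidence conditions in Theorem~\ref{universal} is in the spirit of Mn\"ev (1988).

\section{EXAMPLES}\label{examples}

\subsection{Data of pairs of bent coins}\label{coins}

Take the model without covariates with $q=2$, which is also the bivariate meta-analysis model. The flat hyper-prior has $a_1=4$ and $a_2=6$. Let $e_1$ and $e_2$ count the groups in which only the first, or only the second, count is interior. Among groups with two extreme counts, let $c_+$ count those with both at the same end and $c_-$ the others.

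The cones are points, half-axes and quadrants. Thus $h$ equals $k_y+e_1$ or $k_y+e_2$ on the two axes, and $k_y+e_1+e_2+c_\mp$ on lines of positive or negative slope. By Theorem~\ref{two}, the posterior is proper if and only if
\[
k_y+\min(e_1,e_2)\ge5\qquad\text{and}\qquad k_y+e_1+e_2+\min(c_+,c_-)\ge6.
\]
Condition (i) of the theorem follows from the first inequality. This gives the diagram in the introduction. Five interior groups together with any number of $(0,0)$ groups give an improper posterior.

\subsection{Data of ten hospitals}

Suppose that each of ten hospitals has a random intercept and three random slopes on continuous covariates, so that $q=4$, $m=1$ and $p=0$. All counts are interior. Six hospitals report at least four counts and four report only one. Under the flat hyper-prior the two sides of \eqref{mincount} are as follows.
\begin{center}
\begin{tabular}{c|cccc}
$d$&1&2&3&4\\\hline
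$\sum_j\min(r_j,d)$&10&16&22&28\\
$dm+a_d$&9&16&21&24
\end{tabular}
\end{center}
The posterior is improper, and the condition fails only for $d=2$. Checking the cases in which one eigenvalue or all four diverge would miss this. A second interior count in one small hospital makes the posterior proper, although there are still only six interior groups. Interior groups alone would have to number ten.

\subsection{An exceptional design}

The words ``almost every'' cannot be removed from Theorem~\ref{generic} when $q=4$. Let $m=p=0$, write $\R^4=\R^2\oplus\R^2$, and let $D=\left(\begin{smallmatrix}2&1\\0&2\end{smallmatrix}\right)$. Take sixteen groups of two interior observations each, so that each of the planes $\{(v,0)\}$, $\{(0,v)\}$, $\{(v,v)\}$ and $\{(v,Dv)\}$ is the cone of four groups.

These planes are pairwise complementary. A plane meeting the first three nontrivially has the form $\ell\oplus\ell$ for a line $\ell$, and it meets the fourth only when $\ell$ is the eigenline of $D$. This single plane contributes codimension $4+16$ in $\mathcal M_2$. For any other $U$ the four intersections have total dimension at most three, giving codimension at least $4(8-3)$. Hence $\kappa_2=20$, and \eqref{criterion} holds for the exponents $(-1,\,19.5,\,-1,\,-1)$.

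Now $D(1,\phi)^\top$ differs from $(2+\phi)(1,\phi)^\top$ by $\phi^2$. Let $\ell$ be spanned by $(1,\phi)$ with $|\phi|\le t^{-1/2}$, and let $U$ be within $1/t$ of $\ell\oplus\ell$. Each of the four planes then has a unit vector within $O(1/t)$ of $U$. Such $U$ have measure of order $t^{-3.5}$ in the four-dimensional Grassmannian. For $\sigma=(t,t,1,1)$, Lemma~\ref{factor} gives $W(s)\gtrsim t^{19.5}t^{-3.5}t^{-16}=1$. The posterior is improper.

\section{CONCLUSION}

With an unknown covariance matrix, the number of interior groups gives way to the interior numbers $\kappa_1,\ldots,\kappa_q$. For almost every design they determine posterior propriety and the posterior moments of $\Sigma$. Over all designs, propriety contains the general integrability problem for polynomial singularities.

We have not settled the exceptional designs with $q=3$, or those with $q=2$ outside Theorem~\ref{two}. Both hardness constructions use extreme observations, so the complexity of the problem for Normal responses is not determined here. Models with several crossed grouping factors, each with its own covariance matrix, are a further direction.

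\appendix

\section{PROOF OF LEMMA \ref{series}}\label{pf-series}

Let $M^c$ denote $M$ with $cV$ in place of $V$. Let $N_R(\Sigma)=\int P(V\le R\mid B,\gamma,\Sigma)\,dB\,d\gamma$. Centered Normal densities on $\R^q$ satisfy
\begin{equation}\label{density}
\varphi_{\Sigma}\le\lambda^q\varphi_{\Sigma'}\qquad\text{whenever }\Sigma\preceq\Sigma'\preceq\lambda^2\Sigma.
\end{equation}
For $R\ge1$, this and the homogeneity of $V$ give
\[
N_R(\Sigma)\le R^{qk}N_R(R^2\Sigma)=R^{qk+mq+p}N_1(\Sigma).
\]
Therefore $M^c=\int_0^\infty ce^{-cR}N_R\,dR\asymp N_1$ for each $c>0$. Since $N_1\lesssim L\lesssim M^c$ for some $c$, we obtain $L\asymp M\asymp M^c$.

Adding independent standard Normal noise $\xi$ to the random effects changes $V$ by at most $C|\xi|$. Both $Ee^{C|\xi|}$ and $Ee^{-C|\xi|}$ are finite and positive, so $M(\Sigma)\asymp M(I+\Sigma)$. If $\Sigma\in\mathcal B(s)$ has eigenvector matrix $O$, then $\Sigma_{s,O}\preceq I+\Sigma\preceq e^2\Sigma_{s,O}$. By \eqref{density} and homogeneity,
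\[
M(\Sigma_{s,O})\lesssim M(I+\Sigma)\lesssim M(e^2\Sigma_{s,O})\le e^{mq+p}M(\Sigma_{s,O}).
\]
Rotation invariance and \eqref{exponents} now give $\int_{\mathcal B(s)}L\,d\pi\asymp W(s)$.

\section{PROOF OF THEOREM \ref{necessary}}\label{pf-necessary}

If $\kappa_0<mq+p$, then $\mathcal S_0$ contains some $(B_0,\gamma_0)\ne0$. By subadditivity, adding a positive multiple of it to $(B,\gamma)$, with each $\theta_j-B^\top x_j$ fixed, does not increase $V$. The integral along this direction diverges, so $M\equiv\infty$.

Fix $d\ge1$, and take $\sigma_1=\cdots=\sigma_d=t$ and $\sigma_l=1$ for $l>d$. Restrict the last $q-d$ coordinates of each $\xi_j$ to a unit ball, where they change $V$ by $O(1)$. Rescaling $B$, $\gamma$ and the remaining part of each $\theta_j$ by $t$ gives
\[
W(s)\gtrsim t^{a_d+mq+p}\int_{\mathcal M_d}e^{-tV}d\mu.
\]
Under $\mu$, the subspace $U$ is uniform, $(B,\gamma)$ has Lebesgue measure, and the $\theta_j-B^\top x_j$ are standard Normal in $U$. This measure has a smooth positive density and does not depend on $t$.

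The semialgebraic set $\mathcal S_d$ contains a smooth submanifold of codimension $\kappa_d$. The $1/t$-neighborhood of a small compact ball in that submanifold has measure $\gtrsim t^{-\kappa_d}$. On this neighborhood $tV$ is bounded, because $V$ is locally Lipschitz. Hence $W(s)\gtrsim t^{a_d+mq+p-\kappa_d}$. If $\kappa_d\le mq+p+a_d$, the sum over $t=e,e^2,\ldots$ diverges.

\section{PROOF OF LEMMA \ref{volume}}\label{pf-volume}

We first bound $\mu_s(\mathcal E(u))$, which does not depend on the design. Scan the groups in increasing order of $u_j$, and keep $j$ when $x_j$ is not in the span of those already kept. The resulting set $G$ has $m$ elements, and $|G\setminus J_v|=\rho(J_v)$ for every $v$.

Fix $O$ and use its columns as coordinates. Coordinate $l$ of $\theta_j$ is $x_j^\top\beta_l+\sigma_l\xi_{jl}$, where the columns $\beta_l$ of $BO$ have Lebesgue measure. Consider the probability that this coordinate is at most $e^{u_j+1}$ in absolute value. For $j\notin G$ we bound it by a constant times $\min(1,e^{u_j-s_l})$. For $j\in G$ we integrate it over $x_j^\top\beta_l$, which gives $2e^{u_j+1}$. Also $|\gamma|\le\min_je^{u_j+1}$. Thus
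\[
\log\mu_s(\mathcal E(u))\le C+q\sum_{j\in G}u_j-\sum_{l=1}^q\sum_{j\notin G}(s_l-u_j)_++p\min_ju_j.
\]
Use $u_j=\#\{v\ge1:j\in J_v\}$ and $(s_l-u_j)_+=\#\{v\ge1:l\le d_v,\ j\notin J_v\}$. The right side becomes
\begin{equation}\label{levels}
C+\sum_{v=1}^{T-1}\Big[q\{m-\rho(J_v)\}-d_v\{k-|J_v|-\rho(J_v)\}+p\,I_{\{|J_v|=k\}}\Big].
\end{equation}

Now give the design independent standard Normal entries, with the outcomes fixed. On $\mathcal E(u)$ an interior observation has $Ee^{-|z_{ji}^\top\vt_j|}\lesssim e^{-u_j}$. Dropping the extreme observations,
\[
Ee^{-V}\lesssim\exp\Big(-\sum_jr_ju_j\Big)=\exp\Big(-\sum_{v=1}^{T-1}\sum_{j\in J_v}r_j\Big).
\]
Together with \eqref{levels}, this shows that $Q(s,u)=\int_{\mathcal E(u)}e^{-V}d\mu_s$ has expectation at most a constant times $\Gamma(s,u)=\exp\sum_{v<T}\{mq+p-K(d_v,J_v)\}$.

At most $T^{q+k}$ pairs $(s,u)$ have a given value of $T$. Therefore $\sum_{s,u}T^{-(q+k+2)}Q(s,u)/\Gamma(s,u)$ has finite expectation. It is finite for almost every design, and its value bounds each of its terms.

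\section{PROOF OF LEMMA \ref{gap}}\label{pf-gap}

Let $\mathcal Z(d,J)$ be the set of designs for which $J$ is $d$-separable. It is semialgebraic by the Tarski--Seidenberg theorem. The closure of a semialgebraic set differs from the set by a set of smaller dimension (Bochnak et al., 1998, Section~2.8). So almost every design, for each of the finitely many pairs $(d,J)$, either belongs to $\mathcal Z(d,J)$ or has positive distance from it. It suffices to show that the hypotheses place the design within $O(1/A)$ of $\mathcal Z(d,J)$.

Let $P$ be the orthogonal projection of $\R^q$ onto $U^\perp$, and let $\Pi$ be that of $\R^m$ onto the span of $\{x_j:j\notin J\}$. For $j\notin J$ we have $|PB^\top x_j|\le2t$, so $\|\Pi BP\|\lesssim t$. Put $B'=B-\Pi BP$. Then $B'^\top x_j\in U$ for $j\notin J$, and we set $\theta_j'=0$ for those groups. For $j\in J$, let $\theta_j'$ be the point of $B'^\top x_j+U$ nearest to $\theta_j$. Set $\gamma'=\gamma$ if $|J|=k$. Otherwise $|\gamma|\le t$, and we set $\gamma'=0$.

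This defines a point of $\mathcal M_d$ with $|\vt_j'-\vt_j|\le Ct$ for all $j$ and with $V\le Ct$. For $j\in J$ we have $|\vt_j'|\ge(A-C)t$. In these groups, move each $z_{ji}$ parallel to $\vt_j'$ so that $z_{ji}^\top\vt_j'$ is zero for an interior observation and has the correct strict sign for an extreme one. A move of length at most $(C+1)/(A-C)$ is enough. The new design belongs to $\mathcal Z(d,J)$.

\section{PROOF OF THEOREM \ref{generic}}\label{pf-generic}

The outcomes matter only through the type of each observation, so we may fix one of finitely many patterns. None of the null sets below depends on the hyper-prior. Theorem~\ref{necessary} gives (i)$\Rightarrow$(ii).

\medskip\noindent\emph{(ii)$\Rightarrow$(iii).} A nonempty $0$-separable set gives a nonzero point of $\mathcal S_0$, which (ii) excludes. For $d\ge1$, let $\mathcal M_{d,J}$ be the part of $\mathcal M_d$ where $\vt_j=0$ exactly for $j\notin J$. For each $U$, this imposes $(q-d)\rho(J)$ linear conditions on $B$, then $d(k-|J|)$ on the random effects, and $p$ on $\gamma$ if $|J|<k$. Thus $\mathcal M_{d,J}$, when nonempty, is a submanifold of codimension $K(d,J)-\sum_{j\in J}r_j$.

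Map a point of $\mathcal M_{d,J}$ and a design to the values $z_{ji}^\top\vt_j$ of the interior observations in the groups of $J$. This map is a submersion in the design variables, because those $\vt_j$ are nonzero. By the parametric transversality theorem (Guillemin and Pollack, 1974, Chapter~2), for almost every design zero is a regular value of its restriction to $\mathcal M_{d,J}$.

If $J$ is $d$-separable, the zero set near a witnessing point is then a manifold of codimension $K(d,J)$ in $\mathcal M_d$. The strict inequalities persist near that point, so this manifold lies in $\mathcal S_d$. Hence $\kappa_d\le K(d,J)$, and \eqref{count} follows.

\medskip\noindent\emph{(iii)$\Rightarrow$(i).} Take a design for which Lemmas~\ref{volume} and~\ref{gap} hold, and put $a_0=0$. Since $\sum_da_d(s_d-s_{d+1})=\sum_{v\ge1}a_{d_v}$,
\begin{equation}\label{total}
\sum_sW(s)=\sum_{s,u}\exp\Big(\sum_{v=1}^{T-1}a_{d_v}\Big)\int_{\mathcal E(u)}e^{-V}d\mu_s.
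\end{equation}
Call the pair $(s,u)$ regular if some point of $\mathcal E(u)$ has $V\le T^2$ and $\max_j|\xi_j|\le T$.

For fixed $O$ and $\xi$, the values of $(B,\gamma)$ allowed by $\mathcal E(u)$ have measure $\lesssim e^{(mq+p)T}$, because $X$ has rank $m$. A pair that is not regular therefore contributes at most
\[
Ce^{CT}\big\{e^{-T^2}+P(\max_j|\xi_j|>T)\big\}\lesssim e^{CT-T^2/4}.
\]

Let $(s,u)$ be regular and put $h=\log\max(T^2,A+1)$. Call $v\in\{1,\ldots,T-1\}$ clear if it is more than $h$ away from $0$, from every $s_l$ and from every $u_j$. All but $O(1+\log T)$ values are clear. For a clear $v$ and $t=e^v$, the point witnessing regularity satisfies
\begin{gather*}
V\le T^2\le t,\qquad\dist(\theta_j-B^\top x_j,U_{d_v})\le e^{v-h}T\le t,\\
|\vt_j|\le t\ \ (j\notin J_v),\qquad|\vt_j|\ge e^{v+h}-1\ge At\ \ (j\in J_v).
\end{gather*}
By Lemma~\ref{gap}, $J_v$ is $d_v$-separable. Since $v<T$, we have $(d_v,J_v)\ne(0,\emptyset)$. Thus (iii) gives $d_v\ge1$ and
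\[
a_{d_v}+mq+p-K(d_v,J_v)\le-\eta,
\]
where $\eta>0$ is the smallest slack among the finitely many inequalities \eqref{count}. For the other $v$ the left side is bounded. By Lemma~\ref{volume}, the pair contributes at most $CT^Ce^{-\eta T}$. There are at most $T^{q+k}$ pairs for each $T$, so \eqref{total} converges.

\medskip\noindent\emph{Intercepts.} Multiplying each $z_{ji}$ by its own positive constant leaves (ii) and (iii) unchanged. It changes $V$ by a bounded factor, so it leaves (i) unchanged by Lemma~\ref{series}. The null set of designs for which the equivalence fails is therefore invariant under these scalings. By Fubini's theorem it meets the slice of designs with first coordinates one in a null subset of that slice.

\section{PROOF OF LEMMA \ref{factor}}\label{pf-factor}

The error bound of Hoffman (1952) for systems of linear inequalities gives $V_j\asymp\dist(\cdot,C_j)$.

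(a) Write $b_j=\theta_j-B^\top x_j$, and $x_j=\sum_{i\in J_0}H_{ji}x_i$ for $j\notin J_0$. For fixed $b$, change variables from $B$ to $(\theta_i)_{i\in J_0}$. The Jacobian is constant. For $j\notin J_0$ we have $\theta_j=\sum_iH_{ji}\theta_i+b_j'$, where $b_j'=b_j-\sum_iH_{ji}b_i$. Since $V_i(\theta_i)\asymp|\theta_i|$ for $i\in J_0$ and each $V_j$ is Lipschitz,
\[
V\asymp\sum_{i\in J_0}|\theta_i|+\sum_{j\notin J_0}V_j(b_j').
\]
The integral over $(\theta_i)_{i\in J_0}$ contributes a constant. The covariance matrix $(I+HH^\top)\otimes\Sigma$ of $b'$ lies between $I\otimes\Sigma$ and a constant multiple of it. By \eqref{density} and homogeneity, $M$ is bounded above and below by multiples of products $\prod_{j\notin J_0}Ee^{-cV_j(b_j)}$, for two constants $c$. The last statement of Lemma~\ref{series}, applied to one group with $m=0$, removes these constants.

(b) We have $V_j(\theta)\gtrsim|Z\theta|$, and the density of $Z\theta$ is at most $|Z\Sigma Z^\top|^{-1/2}$. If $C_j=\ker Z$, then $V_j(\theta)\asymp|Z\theta|$. Because $\Sigma\succeq I$, that density is also $\gtrsim|Z\Sigma Z^\top|^{-1/2}$ on the unit ball.

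(c) Write $\theta=O\,{\rm diag}(\sigma)\,\xi$ and $\xi'=(\xi_{l+1},\ldots,\xi_q)$. Then $\dist(\theta,C_j)\ge\delta_j(U_l)\sigma_l|\xi_l|-\sigma_{l+1}|\xi'|$. Since $\sigma_{l+1}\ge1$,
\[
M_j\le Ee^{-c\dist(\theta,C_j)/\sigma_{l+1}}\le Ee^{c|\xi'|}\cdot Ee^{-c\delta_j(U_l)|\xi_l|/\eps_l}\lesssim\eps_l/\delta_j(U_l).
\]
Finally, $M_j\le1$.

\section{PROOF OF THEOREM \ref{two}}\label{pf-two}

The lines that meet $C_j\setminus\{0\}$ form a closed arc of the circle of lines, possibly empty, a point or the whole circle. The function $\delta_j$ is comparable to the distance from this arc, and equals one when the arc is empty. Cut the circle at a nonempty finite set containing all endpoints of these arcs. Then $h$ is constant on each resulting open interval. Let $h_*$ be the smallest of these constants and of the values $h+1$ at the cut points. Conditions (ii) and (iii) together say that $h_*>m+a_1$.

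On $\mathcal S_1$, the rank condition forces every row of $B$ into $U$, which is $m$ conditions. The requirement $\theta_j\in U\cap C_j$ adds $h(U)$ more. Hence $\kappa_1=m+h_*$. Likewise $\kappa_0=2m$ and $\kappa_2=2k_y+k_1$. So \eqref{criterion} is equivalent to (i)--(iii), and it is necessary by Theorem~\ref{necessary}.

For sufficiency, we claim that
\[
M_j\lesssim\eps_2^{\,2-\dim C_j}\min\{1,\eps_1/\delta_j(U_1)\}.
\]
This is Lemma~\ref{factor}(b) when $\dim C_j=0$ and Lemma~\ref{factor}(c) when $\dim C_j=2$. When $\dim C_j=1$, apply (b) to a unit normal $z$ of $C_j$ and use $z^\top\Sigma z\ge\max\{\sigma_2^2,\sigma_1^2\delta_j(U_1)^2\}$.

Halve each interval. On one half, let $\phi$ be the angle from the adjacent cut point. Let $h_0$ be the value of $h$ at that point and $h_1\ge h_0$ its value inside the interval. Then $h_0$ groups, including those of $J_0$, have $\delta_j\gtrsim1$, and another $h_1-h_0$ have $\delta_j\gtrsim\phi$. This half contributes to $E_OM$ at most a constant times
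\[
\eps_2^{\,\kappa_2-2m}\eps_1^{\,h_0-m}\int_0^\pi\min(1,\eps_1/\phi)^{h_1-h_0}d\phi
\lesssim\eps_2^{\,\kappa_2-2m}\eps_1^{\,\min(h_1,h_0+1)-m}\log(e/\eps_1).
\]
Therefore $W(s)\lesssim\eps_2^{\,\kappa_2-2m-a_2}\eps_1^{\,h_*-m-a_1}\log(e/\eps_1)$, which is summable under (i)--(iii).

\section{PROOF OF THEOREM \ref{universal}}\label{pf-universal}

We turn \eqref{lct} into an integral over $d$-dimensional subspaces. We then choose the numbers of groups so that $\sum_sW(s)$ reproduces this integral at rank $d$ and converges at all other ranks. We use the elementary estimate
\begin{equation}\label{shift}
\int_{-1}^1(\phi+|y|^D)^{-a}dy\asymp\phi^{1/D-a}\qquad\text{for bounded }\phi\ge0\text{ and }a>1/D.
\end{equation}

\medskip\noindent\emph{Step 1: an integer exponent and a compact zero set.} Let $D$ be the denominator of $c$. Choose an integer $0\le r<2D$ such that $A_0=(c+\nu+r/D)/2$ is an integer. Define a polynomial in $3\nu+r$ variables by
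\[
F=f(x)^2+\sum_{i=1}^\nu\big(x_i^2+u_i^2+u_i'^2-\tfrac14\big)^2+\sum_{i=1}^ry_i^{2D}.
\]
All coordinates of its real zeros lie in $[-1/2,1/2]$. Let $Q=[-1/2,1/2]^\nu$. We integrate $F^{-A_0}$ over $[-1,1]^{3\nu+r}$. Each $y_i$ is removed by \eqref{shift}. The variable $\zeta=u_i^2+u_i'^2$ has a bounded density that is constant on $[0,1]$, and for $a>1$,
\[
\int_0^1(\phi+|\zeta+x_i^2-\tfrac14|)^{-a}d\zeta\asymp\{\phi+(x_i^2-\tfrac14)_+\}^{1-a}.
\]
What remains is comparable to $\int_{2Q}\{|f(x)|+\dist(x,Q)\}^{-c}dx$. Reflection in the faces of $Q$ is a piecewise isometry $x\mapsto x^*$ from $2Q$ to $Q$ with $|f(x^*)|\lesssim|f(x)|+\dist(x,Q)$. So this integral is finite exactly when \eqref{lct} holds. Thus \eqref{lct} is equivalent to local integrability of $F^{-A_0}$.

\medskip\noindent\emph{Step 2: determinants.} Compute a positive multiple of $F$ by a sequence $\tau_1,\ldots,\tau_n$. The first $3\nu+r$ terms are the arguments of $F$. Each later term is a \emph{gate} of one of two kinds:
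\[
\tau_e=\tau_\alpha\tau_\beta/4\quad(\alpha<\beta<e),\qquad\text{or}\qquad
\tau_e=c_0+\sum_{\beta<e}c_\beta\tau_\beta,
\]
with rational coefficients whose absolute values sum to at most $1/2$. Scaled copies allow repeated factors, products give multiples of the monomials, and the last gate $\tau_n$ combines them. Gates map arguments in $[-1,1]$ to values in $[-1/2,1/2]$.

Let $d\ge n$, to be chosen below, and let $q=2d$. Write vectors of $\R^q$ as $(v,w)\in\R^d\times\R^d$. For a $d\times d$ matrix $Y$ put $U_Y=\{(v,Yv)\}$, and identify $\tau_e$ with $Y_{ee}$. Let $\mathcal Q_a$ be the set of $Y$ with all entries in $[-a,a]$. Consider the following lists of $d$ linear forms.
\begin{itemize}
\item For each pair $\alpha\ne\beta$ in $\{1,\ldots,n\}$, and for $\alpha=\beta=n$: the forms $v_i$ $(i\ne\beta)$ and $w_\alpha$.
\item For each affine gate: $v_1-v_i$ $(2\le i\le n)$, $v_i$ $(i>n)$, and $w_e-c_0v_1-\sum_\beta c_\beta w_\beta$.
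\item For each product gate: $v_i$ $(i\notin\{\alpha,\beta,e\})$, $v_\alpha-v_e$, $w_\alpha-4v_\beta$, and $w_e-w_\beta$.
\end{itemize}
Let $N$ be the number of lists, which does not depend on $d$. Substituting $w=Yv$ in list $i$ gives a $d\times d$ matrix $R_i(Y)$. Its first $d-1$ rows are independent for all $Y\in\mathcal Q_2$. By compactness, its $d-1$ largest singular values are bounded away from zero there.

Put $g_i=\det R_i$ and $|g|=\sum_i|g_i|$. These functions depend only on the leading $n\times n$ block of $Y$. Lists of the first kind have $g_i=\pm Y_{\alpha\beta}$. When the off-diagonal entries of the block vanish, a list of the second or third kind has $g_i$ equal to a nonzero constant times the residual of its gate. Consequently, on bounded sets,
\[
|g|\asymp\sum|\text{off-diagonal entries of the block}|+\sum|\text{gate residuals}|+F.
\]
Replacing the gate variables by their residuals is a triangular change of variables with unit Jacobian. The two sums then consist of $N-1$ coordinates. Put $A=A_0+N-1$. By \eqref{shift} with $D=1$, $|g|^{-A}$ is locally integrable exactly when $F^{-A_0}$ is. At a zero of $|g|$, all entries of the block lie in $[-1/2,1/2]$. Therefore
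\begin{equation}\label{equiv}
\eqref{lct}\iff\int_{\mathcal Q_{3/4}}|g|^{-A}dY<\infty\iff\int_{\mathcal Q_2}|g|^{-A}dY<\infty.
\end{equation}

A \emph{determinant group} of type $i$ has $d$ interior observations, whose covariates are the forms of list $i$. These forms are independent, since $g_i$ is not identically zero. We apply Lemma~\ref{factor}(b). From $\Sigma\succeq\sigma_{d+1}^2I$ we always have $M_j\lesssim\sigma_{d+1}^{-d}$.

Suppose that $U_d=U_Y$ with $Y\in\mathcal Q_2$, and let $P$ project onto $U_d$. Then $2\Sigma\succeq\sigma_{d+1}^2(I+\eps_d^{-2}P)$, and so
\begin{equation}\label{detgroup}
M_j\lesssim\sigma_{d+1}^{-d}\,|I+\eps_d^{-2}R_iR_i^\top|^{-1/2}
\asymp\sigma_{d+1}^{-d}\,\eps_d^{\,d-1}\,\frac{\eps_d}{\eps_d+|g_i(Y)|}.
\end{equation}
If $\eps_l=1$ for all $l\ne d$, then also $\Sigma\preceq I+\eps_d^{-2}P$, and \eqref{detgroup} holds with $\asymp$.

\medskip\noindent\emph{Step 3: extreme groups confine the subspace.} For $\alpha=1,\ldots,d$, a \emph{cone group} of type $\alpha$ consists of $3d$ Bernoulli successes and has the cone
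\[
\mathcal C_\alpha=\Big\{(v,w):\ v\ge0,\quad|w_e|+2\sum_{\beta\ne\alpha}v_\beta\le v_\alpha\ \text{ for all }e\Big\}.
\]
Suppose that a subspace $U$ of dimension at most $d$ contains a nonzero vector of every $\mathcal C_\alpha$. The $v$-parts of these vectors form a strictly diagonally dominant matrix, so $U=U_Y$ for some $Y$. Let $Y_{e\alpha}$ be an entry of largest absolute value. For the vector in $\mathcal C_\alpha$, put $v_*=\sum_{\beta\ne\alpha}v_\beta\le v_\alpha/2$. Then
\[
|Y_{e\alpha}|(v_\alpha-v_*)\le|w_e|\le v_\alpha-v_*,
\]
so $Y\in\mathcal Q_1$.

By compactness of the Grassmannians, there is $\delta_0>0$ with the following property. Every subspace $U$ of dimension $1,\ldots,d$, other than the $U_Y$ with $Y\in\mathcal Q_2$, has $\delta_j(U)\ge\delta_0$ for some type of cone group.

Conversely, let $Y\in\mathcal Q_{3/4}$. Then $(v,Yv)\in\mathcal C_\alpha$ whenever $v\ge0$ and $v_*\le v_\alpha/11$. Hence every cone group has $M_j\gtrsim1$ if $U_d=U_Y$ and $\eps_l=1$ for all $l\ne d$.

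\medskip\noindent\emph{Step 4: the data.} Take the smallest integer $b>A$ with $bN-A\ge\max(n,A^2)$, and put
\[
G=bN,\qquad d=G-A,\qquad h=d+G-1,\qquad H=dh.
\]
The data consist of
\begin{itemize}
\item $2q+2-h=2d+3-A$ groups with one interior observation on each coordinate;
\item $b$ determinant groups of each type, $G$ in total;
\item $dH$ cone groups of each type.
\end{itemize}
Each interior observation is one success in two trials. All sizes are polynomial in the input. One group of the first kind serves as $J_0$. By \eqref{flat} and Lemma~\ref{factor},
\begin{equation}\label{base}
W(s)\asymp\prod_{l=1}^q\eps_l^{\,l(l-h)}\cdot E_O\prod_jM_j,
\end{equation}
where the last product runs over the determinant and cone groups. The constants were chosen so that
\begin{align*}
l(l-h)+H&\ge1&&(l\le d),\\
l(l-h)+dG=(l-d)(l-d-A)+l\ge l-A^2/4&\ge1&&(l>d),\\
d(d-h)+(d-1)G&=-A.
\end{align*}

\medskip\noindent\emph{Step 5: the two bounds.} Split the cone groups into $d$ batches, each with $H$ groups of every type. Apply Lemma~\ref{factor}(c) with index $l$ to batch $l$. By Step~3 this gives the factor $\prod_{l<d}\eps_l^H$. It gives a further factor $\eps_d^H$ unless $U_d=U_Y$ with $Y\in\mathcal Q_2$.

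The determinant groups always give $\sigma_{d+1}^{-dG}=\prod_{l>d}\eps_l^{\,dG}$, and on $\mathcal Q_2$ they satisfy \eqref{detgroup}. On $\mathcal Q_2$ the uniform distribution of $U_d$ is comparable to $dY$. Substitution in \eqref{base} yields
\[
W(s)\lesssim\prod_{l\ne d}\eps_l\cdot\bigg\{\eps_d+\eps_d^{-A}\int_{\mathcal Q_2}\Big(\frac{\eps_d}{\eps_d+|g|}\Big)^bdY\bigg\}.
\]
The $\eps_l$ range independently over $1,e^{-1},e^{-2},\ldots$. Because $0<A<b$, the sum of $\eps_d^{\,b-A}(\eps_d+|g|)^{-b}$ over $\eps_d$ is $\lesssim|g|^{-A}$. Hence
\[
\sum_sW(s)\lesssim1+\int_{\mathcal Q_2}|g|^{-A}dY.
\]

For the lower bound, take $\eps_d=1/t$ and $\eps_l=1$ for $l\ne d$. Restrict \eqref{base} to $U_d=U_Y$ with $Y\in\mathcal Q_{3/4}$ and $|g(Y)|\le1/t$. The lower bounds in Steps~2 and~3 give
\[
W(s)\gtrsim t^A\,{\rm vol}\{Y\in\mathcal Q_{3/4}:|g(Y)|\le1/t\}.
\]
The sum over $t=1,e,e^2,\ldots$ diverges if $\int_{\mathcal Q_{3/4}}|g|^{-A}dY=\infty$. Lemma~\ref{series} and \eqref{equiv} complete the proof.

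\section{PROOF OF THEOREM \ref{signrank}}\label{pf-signrank}

One interior group serves as $J_0$. Write $\Sigma=\Sigma_{s,O}$ and recall that $\sigma_1^{-1}=\prod_l\eps_l$. By \eqref{flat} and Lemma~\ref{factor},
\begin{equation}\label{sign}
W(s)\asymp\prod_{l=1}^q\eps_l^{\,(l-d)^2}\cdot E_O\bigg\{\prod_{i=1}^{d^2}\frac{\sigma_1}{\sqrt{\Sigma_{ii}}}\prod_jM_j\bigg\},
\end{equation}
where $j$ runs over the rows of $S$. The cones $C_j$ are closed orthants. The sign rank is at most $d$ exactly when some $d$-dimensional subspace meets all their interiors.

Suppose that such a subspace exists, and take $\eps_l=1$ for $l\ne d$. For $U_d$ in a small neighborhood of that subspace, every $M_j\gtrsim1$. Since $\Sigma_{ii}\le\sigma_1^2$, we have $W(s)\gtrsim1$ for infinitely many $s$. The posterior is improper.

Suppose instead that the sign rank exceeds $d$. Put $\delta(O)=\max_j\delta_j(U_d)$, and let $P(O)$ be the product of all $d\times d$ minors of the first $d$ columns of $O$. If $P(O)\ne0$, any $d$ coordinates are independent on $U_d$. A nonzero vector of $U_d$ in a closed orthant then has fewer than $d$ zero coordinates, and can be moved within $U_d$ into the open orthant. Thus $\delta(O)=0$ implies $P(O)=0$.

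Both functions are continuous and semialgebraic on a compact set. The \L ojasiewicz inequality (Bochnak et al., 1998, Section~2.6) gives $\delta\gtrsim|P|^N$ for some $N$. Each minor is distributed as a Gaussian determinant divided by the square root of a Wishart determinant, so it has a finite negative moment. By H\"older's inequality, so does $\delta$.

Let $\eta=1/(2d^2)$. From $\sqrt{\Sigma_{ii}}\ge(\sigma_1|O_{i1}|)^{1-\eta}(\sigma_2|O_{i2}|)^\eta$ we obtain
\[
\prod_{i=1}^{d^2}\frac{\sigma_1}{\sqrt{\Sigma_{ii}}}\le\eps_1^{-1/2}\Phi(O),\qquad
\Phi(O)=\prod_{i=1}^{d^2}|O_{i1}|^{\eta-1}|O_{i2}|^{-\eta}.
\]
The leading $d^2\times2$ block $\Delta$ of $O$ has density proportional to $|I-\Delta^\top\Delta|^{(q-d^2-3)/2}$ (Eaton, 1989, Chapter~7), which is bounded. So $\Phi$ has a finite moment of some order greater than one, and $E_O(\Phi\delta^{-c})<\infty$ for small $c\in(0,1)$.

Lemma~\ref{factor}(c) gives $\prod_jM_j\lesssim(\eps_d/\delta)^c$. By \eqref{sign},
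\[
W(s)\lesssim\eps_1^{-1/2}\eps_d^{\,c}\prod_l\eps_l^{\,(l-d)^2}.
\]
Because $d\ge2$, every $\eps_l$ has a positive total exponent, and the series converges.

\section*{REFERENCES}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}\small
\item Abrahamsen, M., Adamaszek, A., and Miltzow, T. (2022). The art gallery problem is $\exists\mathbb R$-complete. \emph{Journal of the ACM}, 69(1).
\item Albert, A. and Anderson, J. A. (1984). On the existence of maximum likelihood estimates in logistic regression models. \emph{Biometrika}, 71, 1--10.
\item Basri, R., Felzenszwalb, P., Girshick, R., Jacobs, D., and Klivans, C. (2009). Visibility constraints on features of 3D objects. \emph{IEEE Conference on Computer Vision and Pattern Recognition}.
\item Berger, J. O., Strawderman, W., and Tang, D. (2005). Posterior propriety and admissibility of hyperpriors in normal hierarchical models. \emph{Annals of Statistics}, 33, 606--646.
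\item Bhangale, A. and Kopparty, S. (2015). The complexity of computing the minimum rank of a sign pattern matrix. arXiv:1503.04486.
\item Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
\item Chen, M.-H., Shao, Q.-M., and Xu, D. (2002). Necessary and sufficient conditions on the properiety of posterior distributions for generalized linear mixed models. \emph{Sankhy\=a A}, 64, 57--85.
\item Chu, H. and Cole, S. R. (2006). Bivariate meta-analysis of sensitivity and specificity with sparse data: a generalized linear mixed model approach. \emph{Journal of Clinical Epidemiology}, 59, 1331--1332.
\item Eaton, M. L. (1989). \emph{Group Invariance Applications in Statistics}. Institute of Mathematical Statistics.
\item Everson, P. J. and Morris, C. N. (2000). Inference for multivariate normal hierarchical models. \emph{Journal of the Royal Statistical Society B}, 62, 399--412.
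\item Guillemin, V. and Pollack, A. (1974). \emph{Differential Topology}. Prentice-Hall.
\item Hobert, J. P. and Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. \emph{Journal of the American Statistical Association}, 91, 1461--1473.
\item Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49, 263--265.
\item Karaku\c{s}, O. and Ey\"upo\u{g}lu, C. (2026). Posterior tail indices and the existence of posterior moments in binary regression under separation. arXiv:2612.22195.
\item Michalak, S. E. and Morris, C. N. (2016). Posterior propriety for hierarchical models with log-likelihoods that have norm bounds. \emph{Bayesian Analysis}, 11, 545--571.
\item Mn\"ev, N. E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. \emph{Lecture Notes in Mathematics}, 1346, 527--543.
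\item Natarajan, R. and Kass, R. E. (2000). Reference Bayesian methods for generalized linear mixed models. \emph{Journal of the American Statistical Association}, 95, 227--237.
\item Natarajan, R. and McCulloch, C. E. (1995). A note on the existence of the posterior distribution for a class of mixed models for binomial responses. \emph{Biometrika}, 82, 639--643.
\item Rao, Y. and Roy, V. (2023). Necessary and sufficient conditions for posterior propriety for generalized linear mixed models. arXiv:2302.00665.
\item Renegar, J. (1994). Some perturbation theory for linear programming. \emph{Mathematical Programming}, 65, 73--91.
\item Tak, H. and Morris, C. N. (2015). Data-dependent posterior propriety of Bayesian Beta-Binomial-Logit model. arXiv:1512.07267.
\item Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
\item Weinberg, S. (1960). High-energy behavior in quantum field theory. \emph{Physical Review}, 118, 838--849.
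\end{list}

\end{document}
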